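\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.25cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\hh}{\hat h}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nnt}{N_{\mathrm{nt}}}

\title{A Short Proof, and a Correction, of the Pareto Excess Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
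\maketitle

\begin{abstract}
A learner with several objectives can compute only the empirically
Pareto-optimal hypotheses, although it is interested in the truly
Pareto-optimal ones. The \emph{Pareto excess bound} of S\'uken\'ik and Lampert
relates these two sets in both directions. We replace the proof of its harder
direction, which combines Chebyshev scalarizations with shifted objectives, by a
single comparison: subtract the error bounds from the empirical objective
vector, and take the point of the true front on the ray through the result.
We also show that the bound is false in the generality in which it was stated.
Our proof therefore uses regularity conditions, and we show that none of them
can be deleted. The constants and the confidence level are unchanged. For
bounded continuous losses on a compact hypothesis set the conditions are
automatic, and the original statement follows in full.
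\end{abstract}

\section{Introduction}

With one objective, uniform convergence justifies empirical risk minimization in
a single line. If every empirical risk is within $c$ of the true risk, then an
empirical minimizer is within $2c$ of optimal. With several objectives,
minimizers give way to Pareto-optimal sets, and there are two things to show.
Each truly optimal hypothesis should be matched by an empirically optimal one,
and each empirically optimal hypothesis should match a truly optimal one.

The main theorem of \citet[Theorem~4]{SL} asserts both, the second under a
geometric condition called \emph{ray completeness}. Their argument for the first
direction is immediate. Their argument for the second uses an excess bound for
scalarizations, two further lemmas, a tuned shift of each objective, and a
separate reduction for objectives that do not depend on the data.

This paper makes three contributions.
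1) We prove the second direction from the definition of Pareto-optimality,
without any of these tools.
2) We show that both directions, as printed, can fail with probability one at
every sample size. So we do not prove the literal statement. We prove it with
explicit side conditions, and give a counterexample for the omission of each.
3) We verify the bound in the two settings for which the second direction was
proposed: the LASSO, and the trade-off between error and computational cost.

\section{Notation and background}\label{sec:background}

We keep the setting of \citet{SL} and write it in vector form. For the notions
from optimization, see \citet{Ehrgott}.

\subsection{Multi-objective optimization}\label{sec:optimization}

For $x,y\in\R^N$, we write $x\le y$ if $x_i\le y_i$ for all
$i\in[N]=\{1,\dots,N\}$. The all-ones vector is $\one$.

\begin{definition}
Let $F:\Omega\to\R^N$. An element $\omega^*$ is \emph{Pareto-optimal} for $F$ if
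$F(\omega)\le F(\omega^*)$ implies $F(\omega)=F(\omega^*)$. The values of $F$ at
such elements form the \emph{Pareto-front}. The map $F$ has the
\emph{domination property} if for every $\omega$ there is a Pareto-optimal
$\omega^*$ with $F(\omega^*)\le F(\omega)$.
\end{definition}

It is classical that the domination property holds when $F(\Omega)$ is closed
and bounded from below. Indeed, the set $\{y\in F(\Omega):y\le F(\omega)\}$ is
then compact and non-empty, and any minimizer of $\sum_i y_i$ on it lies on the
front.

\begin{definition}[\citealp{SL}]
A front is \emph{ray complete} if, for every $r\in(0,\infty)^N$, it contains a
scalar multiple of $r$.
\end{definition}

\subsection{Multi-objective learning}

Let $\Hcal$ be a hypothesis set and
$\Lcal=(\Lcal_1,\dots,\Lcal_N):\Hcal\to\R^N$ the vector of true objectives. A
random dataset $S$ provides estimates $\hL=(\hL_1,\dots,\hL_N)$, where $\hL_i$
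uses a subset $S_i\subset S$ of size $n_i$. The estimates need not be sample
averages. An objective is \emph{trivial} if $\hL_i=\Lcal_i$ for every dataset,
and $\Nnt$ counts the objectives that are not.

We call a hypothesis \emph{Pareto-optimal} if it is so for $\Lcal$, and
\emph{empirically Pareto-optimal} if it is so for $\hL$. The front of $\Lcal$ is
denoted by $\Fcal$.

\section{Related work}

\citet{Cortes} proved generalization bounds for the worst case over a set of
convex combinations of objectives. \citet{SL} treated general scalarizations and
introduced the Pareto excess bound. Later work studies the estimation of Pareto
sets in high dimensions \citep{WegelA} and scalarized excess risks in
semi-supervised learning \citep{WegelB}. We know of no other proof of the Pareto
excess bound, and of no earlier correction. Our numbering and our comments refer
to the arXiv version of \citet{SL}. We have not checked them against the journal
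version.

Several of our ingredients are known. The union bound and the argument for the
first direction are those of \citet{SL}. The observation that true dominance by
a margin forces empirical dominance underlies their Theorem~3. Optimality up to
such a margin is the $\epsilon$-efficiency of \citet{Loridan}. Locating a point
of the front by moving along a ray is standard in optimization
\citep{Pascoletti}. What we add is the choice of the ray, the treatment of the
boundary of the orthant, and the counterexamples.

\section{Main results}\label{sec:main}

We first reduce the problem to a deterministic one. We then state the bound and
show why its side conditions are present.

\paragraph{Assumptions.}
Our statistical assumptions are those of \citet{SL}.

\begin{assumption}\label{ass:gen}
For each $i\in[N]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
all $h\in\Hcal$ satisfy $|\Lcal_i(h)-\hL_i(h)|\le\Ccal_i(n_i,\Hcal,\delta)$.
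\end{assumption}

\begin{assumption}\label{ass:conv}
For fixed $i$ and $\delta$, the term $\Ccal_i(n,\Hcal,\delta)$ tends to $0$ as
$n\to\infty$.
\end{assumption}

The first is in force throughout. The second is not needed for the bound, but
our counterexamples satisfy it.

\subsection{Multi-objective generalization}

Fix $\delta\in(0,1)$. Define $c\in\R^N$ by $c_i=\Ccal_i(n_i,\Hcal,\delta/\Nnt)$
for non-trivial objectives and $c_i=0$ for trivial ones.

\begin{lemma}\label{lem:union}
With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\forall h\in\Hcal:\quad \Lcal(h)-c\;\le\;\hL(h)\;\le\;\Lcal(h)+c .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Each of the $\Nnt$ non-trivial coordinates fails with probability at most
$\delta/\Nnt$, and the others never fail.\qed

\subsection{Pareto excess bounds}

The goal is to pair an empirically Pareto-optimal $\hh$ with a Pareto-optimal
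$h^*$ such that
\begin{equation}\label{eq:excess}
\Lcal(\hh)\;\le\;\Lcal(h^*)+2c .
\end{equation}
Theorem~4 of \citet{SL} asserts that, with probability at least $1-\delta$,
a) every $h^*$ has such a partner $\hh$, and b) if $\Fcal$ is ray complete,
every $\hh$ has such a partner $h^*$.

Ray completeness concerns only rays in the interior of the positive orthant. For
hypotheses near its boundary, we use two regularity conditions.
\begin{itemize}
\item[(R1)] \emph{Zeros are preserved:} $\Lcal$ and $\hL$ are non-negative, and
$\Lcal_i(h)=0$ implies $\hL_i(h)=0$.
\item[(R2)] \emph{Limits are attained:} the closure of $\Fcal$ is contained in
$\Lcal(\Hcal)$.
\end{itemize}

\begin{theorem}[Pareto Excess Bound]\label{thm:main}
With probability at least $1-\delta$, both of the following hold.

a) Suppose that $\hL$ has the domination property. Then every Pareto-optimal
$h^*$ satisfies \eqref{eq:excess} with some empirically Pareto-optimal $\hh$.

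b) Suppose that $\Fcal$ is ray complete. Then every empirically Pareto-optimal
$\hh$ satisfies \eqref{eq:excess} with some Pareto-optimal $h^*$, provided that
\[
\text{(i) } \hL_i(\hh)>c_i \text{ for all } i\in[N],
\qquad\text{or}\qquad
\text{(ii) conditions (R1) and (R2) hold.}
\]
\end{theorem}

\noindent\textbf{Proof sketch.}
For a), take an $\hh$ that empirically dominates $h^*$ and apply
\eqref{eq:event} twice. For b) in case (i), the vector $v=\hL(\hh)-c$ is
positive, so $\Lcal(h^*)=tv$ for some Pareto-optimal $h^*$. If $t<1$, then
$\hL(h^*)\le tv+c$ lies strictly below $v+c=\hL(\hh)$, which is impossible.
Hence $t\ge1$, and $\Lcal(\hh)\le v+2c\le\Lcal(h^*)+2c$. In case (ii), we replace
$v$ by its positive part and approach it by positive vectors. The complete proof
is in Appendix~\ref{sec:proofs}.

\paragraph{Discussion.}
Part a) makes explicit the domination property, which the original proof uses
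without stating it as a hypothesis. Case (i) of part b) adds no assumption on
the learning problem. It can be checked from the data, and it covers every $\hh$
with $\Lcal_i(\hh)>2c_i$ for all $i$. Case (ii) covers all $\hh$. Since we never
divide by $c_i$, trivial objectives need no separate treatment.

The original proof of b) has a gap where it applies ray completeness to
\emph{shifted} objectives. Shifts preserve Pareto-optimality, but they do not
preserve ray completeness. In unshifted coordinates, that step asks for a
Pareto-optimal $h^*$ with $\Lcal(h^*)=\hL(\hh)+sc$ for some $s\in\R$, and this
line can miss the front. When such an $h^*$ does exist, our comparison finishes
the proof with no side condition. For $c=0$ there is nothing to show. Otherwise
$\hL(h^*)\le\hL(\hh)+(s+1)c$ forces $s\ge-1$, and so
$\Lcal(\hh)\le\hL(\hh)+c\le\Lcal(h^*)+2c$. The direct argument thus also covers
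the instances in which the original step is valid.

\medskip
The next theorem shows that the gap cannot be closed in general.

\begin{theorem}\label{thm:counter}
For every $C>0$ there are three learning problems with two bounded non-negative
objectives that satisfy Assumptions~\ref{ass:gen} and~\ref{ass:conv} with
$\Ccal_2=0$, and for which the following holds almost surely at every sample
size.

a) The first problem has Pareto-optimal hypotheses, but no empirically
Pareto-optimal one.

b) In the second and third problems, $\Fcal$ is ray complete, yet some
empirically Pareto-optimal $\hh$ satisfies
\[
\Lcal_2(\hh)>\Lcal_2(h^*)+C\qquad\text{for all Pareto-optimal }h^* .
\]
The second problem satisfies (R2), and the third satisfies (R1).
\end{theorem}

\noindent\textbf{Proof.}
Let $z_1,\dots,z_n$ be independent and uniform on $[0,1]$. Put
$\xi=\frac1n\sum_j z_j-\frac12$ and $G(s)=\frac1n|\{j:z_j<s\}|$. Almost surely,
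$\xi\ne0$ and $m=\min_j z_j>0$. Each of $|\xi|$ and $\sup_{s\in[0,1]}|G(s)-s|$
exceeds $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$. These are the
inequalities of \citet{Hoeffding} and of Dvoretzky, Kiefer and Wolfowitz, the
latter with the constant of \citet{Massart}.

In each problem below, the second objective is trivial, and the estimation error
of the first is bounded by one of these two quantities. Both assumptions
therefore hold with $\Ccal_1=\sqrt{\log(2/\delta)/(2n)}$ and $\Ccal_2=0$. Let
$M=C+2$.

\emph{First problem.} Take $\Hcal=(-1,1)$, $\Lcal(h)=(1,1)$ and
$\hL(h)=(1+h\xi,1)$. Every hypothesis is Pareto-optimal. None is empirically so,
because $h\xi$ has no minimum on an open interval.

\emph{Second problem.} Take $\Hcal=\{h_s:0\le s\le1\}\cup\{g\}$ with
\[
\Lcal(h_s)=(s,1-s),\qquad \hL(h_s)=(s+|\xi|,1-s),\qquad
\Lcal(g)=\hL(g)=(0,M).
\]
The set $\Lcal(\Hcal)$ is compact, so (R2) holds. Since $h_0$ dominates $g$, the
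front is the segment from $(0,1)$ to $(1,0)$, which is ray complete. But $g$ is
the unique minimizer of $\hL_1$, so it is empirically Pareto-optimal, and
$\Lcal_2(g)>1+C$.

\emph{Third problem.} Take $\Hcal=\{h_s,g_s:0<s\le1\}$ with
\[
\Lcal(h_s)=\hL(h_s)=(s,1-s),\qquad \Lcal(g_s)=(s,M),\qquad \hL(g_s)=(G(s),M).
\]
Condition (R1) holds because $\Lcal_1$ never vanishes and $\Lcal_2$ is trivial.
Since $h_s$ dominates $g_s$, the front is $\{(s,1-s):0<s\le1\}$, which is ray
complete. We have $\hL(g_m)=(0,M)$, and every hypothesis with $\hL_1=0$ has this
same empirical value. So $g_m$ is empirically Pareto-optimal, and
$\Lcal_2(g_m)>1+C$.\qed

\paragraph{Discussion.}
The three problems show that the domination property, (R1) and (R2),
respectively, cannot be deleted from Theorem~\ref{thm:main}. They use ordinary
estimators: sample averages in the first and third, and the plug-in estimate of
$s+|\E z-\frac12|$ in the second.

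The threshold in case (i) is also sharp. In the third problem, use instead the
estimates $\hL_1(h_s)=s+\frac1n$ and $\hL_1(g_s)=\max\{s,\frac1n\}$, for which
$c=(\frac1n,0)$ is valid. Then $g_{1/n}$ is empirically Pareto-optimal with
$\hL(g_{1/n})=(c_1,M)$, and it has no partner.

Finally, repeating the trivial objective of the second problem $N-1$ times
recovers the impossibility result of \citet[Theorem~5]{SL}. That is, an
empirically Pareto-optimal hypothesis can be worse than the whole front by more
than $C$ in $N-1$ objectives. Here this happens with probability $1$, where the
original result gives $\frac12$.

\subsection{Summary}

The two directions of the Pareto excess bound rest on the same use of
\eqref{eq:event}. They differ in how the partner is found: by empirical
domination in one direction, and on the ray through $\hL(\hh)-c$ in the other.
For a ray complete front, the second direction can fail only at hypotheses with
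an empirical objective that does not exceed its own error bound. Conditions (R1)
and (R2) rule out this failure.

\section{Applications}\label{sec:applications}

We now describe two settings in which no side condition has to be checked. In
both, $\Lcal_i(h)=\E[\ell_i(z,h)]$ for a loss $\ell_i\ge0$, and $\hL_i(h)$ is the
average of $\ell_i(z,h)$ over an i.i.d.\ sample $S_i$. A regularizer or a fixed
cost is a loss that does not depend on $z$.

\subsection{Continuous losses and the LASSO}

\begin{corollary}\label{cor:compact}
Let $\Hcal$ be a compact metric space, and let each $\ell_i$ be bounded and
continuous in $h$. Then both parts of Theorem~4 of \citet{SL} hold as originally
stated.
\end{corollary}

\noindent\textbf{Proof.}
The map $\hL$ is continuous, and so is $\Lcal$ by dominated convergence. Their
ranges are therefore compact, which gives the domination property and (R2). For
(R1), fix a countable dense subset of $\{h:\Lcal_i(h)=0\}$. A non-negative
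variable with mean zero vanishes almost surely, so almost surely $\hL_i$ vanishes
on this subset. By continuity it then vanishes on the whole set. Now apply
Theorem~\ref{thm:main}.\qed

\medskip
This covers the LASSO objectives $\E(y-\beta^\top x)^2$ and $\|\beta\|_1$ studied
in \citet[Section~5.1]{SL}, for bounded data and a compact set of coefficient
vectors.

\subsection{Classification error versus computational cost}

The other example of ray completeness in \citet{SL} is a curve that joins the two
axes and trades classification error against cost. The $0/1$-loss is not
continuous, but for two objectives and a closed front this does not matter.

\begin{corollary}
Let $N=2$, and let $\Fcal$ be closed and ray complete. With probability at least
$1-\delta$, every empirically Pareto-optimal $\hh$ satisfies \eqref{eq:excess}
with some Pareto-optimal $h^*$.
\end{corollary}

\noindent\textbf{Proof.}
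Fix in advance one hypothesis for each point of $\Fcal$. The front has at most
one point on each axis, so at most two of these hypotheses have a vanishing
objective. Almost surely, therefore, (R1) holds for all the chosen hypotheses.
Now follow case (ii) in Appendix~\ref{sec:proofs}. The limit $p$ lies in $\Fcal$,
so it suffices to show $p=v$. This needs \eqref{eq:key} only for the hypothesis
chosen for $p$.\qed

\section{Conclusion}

We proved the Pareto excess bound by comparing the true front with the single
vector $\hL(\hh)-c$, without scalarizations or shifted objectives. The argument
also shows where the original statement fails: empirical optima may not exist,
and this vector may lie outside the positive orthant. Neither causes a failure
for bounded continuous losses on compact hypothesis sets. Plug-in estimates of
absolute differences, such as common fairness gaps, need not satisfy (R1). For
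them case (i) still applies, and it would be useful to find natural conditions
that also cover hypotheses whose empirical gap is close to zero.

\appendix
\section{Appendix -- proof of the main result}\label{sec:proofs}

\paragraph{Proof of Theorem~\ref{thm:main}.}
By Lemma~\ref{lem:union}, we may assume \eqref{eq:event}.

\medskip\noindent
a) Choose an empirically Pareto-optimal $\hh$ with $\hL(\hh)\le\hL(h^*)$. Then
\[
\Lcal(\hh)\le\hL(\hh)+c\le\hL(h^*)+c\le\Lcal(h^*)+2c .
\]

\noindent
b) Define $v_i=\max\{\hL_i(\hh)-c_i,\,0\}$. Since
$\Lcal(\hh)\le\hL(\hh)+c\le v+2c$, it suffices to find a point of $\Fcal$ that is
$\ge v$. We claim that, for every $h\in\Hcal$,
\begin{equation}\label{eq:key}
\Lcal(h)\le v\quad\Longrightarrow\quad\Lcal(h)=v .
\end{equation}
Let $\Lcal(h)\le v$. If $v_i>0$, then
\begin{equation}\label{eq:chain}
\hL_i(h)\le\Lcal_i(h)+c_i\le v_i+c_i=\hL_i(\hh).
\end{equation}
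If $v_i=0$, we are in case (ii), and (R1) gives $\Lcal_i(h)=0=v_i$ and
$\hL_i(h)=0\le\hL_i(\hh)$. Thus $\hL(h)\le\hL(\hh)$. The empirical
Pareto-optimality of $\hh$ forces equality throughout \eqref{eq:chain}, which
proves \eqref{eq:key}.

\emph{Case (i).} The vector $v$ is positive, so $tv\in\Fcal$ for some $t$. By
\eqref{eq:key}, $t<1$ is impossible. Hence $tv\ge v$.

\emph{Case (ii).} For each integer $k\ge1$, the front contains a point
$p_k=t_k(v+\frac1k\one)$. If some $t_k\ge1$, then $p_k\ge v$ and we are done.
Otherwise $0\le p_k\le v+\frac1k\one$ for all $k$, so a subsequence converges to
some $p\le v$. By (R2), $p\in\Lcal(\Hcal)$. By \eqref{eq:key}, $p=v$, and no other
point of $\Lcal(\Hcal)$ is $\le v$. Hence $v\in\Fcal$.\qed

\end{document}
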